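# An optimal quantum speedup for the graph kernel of all subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph kernels of Kishi et al. compare two graphs through the numbers of vertices and edges in all of their induced subgraphs. They were designed for a quantum computer, with a reported running time of $O(n^{3.25}\log^2 n)$ on $n$ vertices. We ask how much of a graph must be read to evaluate them. For a small constant error and adjacency-matrix access, we prove that the complexity is $\tilde\Theta(n)$ on a quantum computer and $\Theta(n^2)$ on a classical one. The classical lower bound holds even for uniformly random graphs. The quantum algorithm does not need the exact edge count of any subgraph. It rests on an inverse theorem, valid for every graph, which shows that the fine structure of the subgraph histogram is governed by low rank over the reals and modulo small integers. For the encoding that also counts vertices of degree 1, 2 and 3, we show that $\tilde O(n^{3/2})$ quantum queries suffice, while $\Omega(n^2)$ classical queries are necessary.

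## Introduction

A graph kernel turns a comparison of two graphs into an inner product of feature vectors, which are often built from small subgraphs [1] or from sampled ones [2]. Kishi, Satoh, Raymond, Yamamoto and Sakakibara [3] proposed to use all $2^n$ induced subgraphs. Their feature vector records how many subgraphs have each possible number of vertices and edges. They prepare it as a quantum state by calling a feature oracle in superposition and removing the index register.

Their evidence for a quantum advantage is a comparison with one classical sampler, which learns the whole histogram. This leaves the complexity of the kernel itself undetermined. Moreover, the feature oracle is expensive. The exact edge count of a typical subgraph determines the parity of $\Theta(n^2)$ input bits, so one call costs $\Omega(n^2)$ quantum queries to the adjacency matrix [4]. No improvement of index removal can overcome this cost. Yet the kernel compares histograms at exact values of the edge count, so it is not clear that approximate counts are of any use.

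The histogram has also been studied in probabilistic combinatorics. Kwan, Sah, Sauermann and Sawhney [5] analyzed it for Ramsey graphs using Fourier analysis and robust rank, and found that it can oscillate on a scale far below its standard deviation. Balister, Powierski, Scott and Tan [6] proved a local limit theorem for random graphs. Kwan and Sauermann [7] showed that a large point probability forces a quadratic polynomial to be close to a form of low rank. These results do not provide what an algorithm needs here, namely the resolution at which the histogram of an *arbitrary* graph can be blurred without changing it.

In this study, we identify such a resolution and show that a quantum computer can attain it in time $\tilde O(n)$. We also give a classical algorithm whose time is essentially linear in the input size, and we prove matching lower bounds in both models. Thus the algorithm of Ref. [3] is asymptotically slower than a classical one, but the kernel does admit a quadratic quantum speedup. The main new ingredient is Theorem 2. It lets us replace exact edge counts by approximate counts together with exact residues.

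## Results

### Complexity of the kernel

Let $G$ be a simple graph with $n\ge2$ vertices and adjacency matrix $A$. A string $x\in\{0,1\}^n$ selects an induced subgraph with $|x|$ vertices and $e(x)$ edges. Until the last subsection we use the encoding $E_{ve}(G,x)=(|x|,e(x))$. Let $P_G$ be its distribution for uniform $x$, so that the feature vector of Ref. [3] is $2^nP_G$. The two kernels of that paper are

$$
K_{\rm BH}=\frac{\langle P_G,P_{G'}\rangle}{\|P_G\|\,\|P_{G'}\|},\qquad
K_{\rm SH}=\frac{2\langle P_G,P_{G'}\rangle}{\|P_G\|^2+\|P_{G'}\|^2},
$$

where $\|\cdot\|$ is the Euclidean norm. They satisfy $0\le K_{\rm SH}\le K_{\rm BH}\le1$.

A query returns one entry of $A$. Quantum running times assume quantum read access to classical memory (QRAM), whereas query bounds need no such assumption. The notation $\tilde O$ hides factors polynomial in $\log n$ and $1/\epsilon$, where $0<\epsilon<1/2$. All proofs are given in the Supplementary Information.

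**Theorem 1.** *For any two graphs with at most $n$ vertices, both kernels can be estimated to within $\epsilon$, with probability at least $2/3$,*

*(a) in quantum time $\tilde O(n)$ from the adjacency matrices;*

*(b) in classical time $O(m)+\tilde O(n)$ from edge lists of total length $m$, and hence in time $O(n^2)$ from the adjacency matrices when $\epsilon$ is fixed.*

### Fourier structure of the histogram

Write $\chi(t)=\exp(2\pi it)$ and

$$
\phi_G(\alpha,\theta)=\mathbb E_x\,\chi\big(\alpha|x|+\theta e(x)\big).
$$

We use the following terms.

- A *cut matrix* is a submatrix $A_{I,J}$ with $I\cap J=\emptyset$.
- $\tau_k(M)$ is the Frobenius distance from $M$ to the real matrices of rank at most $k$.
- $\operatorname{rank}_qM\le k$ means that $M\equiv XV\pmod q$ for integer matrices $X,V$ with inner dimension $k$.
- $\|\xi\|_{\mathbb T}$ is the Euclidean distance from a number or vector $\xi$ to the nearest integer point.

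**Theorem 2.** *There is an absolute constant $L_0$ with the following property. Let $L\ge\max\{L_0,\ln(2n+1)\}$ be an integer, and put $k=L^{32}$. If $|\phi_G(\alpha,\theta)|>e^{-L/4}$, then there is an integer $1\le q\le2L$, depending only on $\theta$ and $L$, such that every cut matrix $M$ of $G$ satisfies*

$$
\operatorname{rank}_qM\le k\qquad\text{and}\qquad\|q\theta\|_{\mathbb T}\,\tau_k(M)\le k .
$$

The theorem assumes nothing about $G$, and it applies to Fourier coefficients as small as any inverse polynomial while $k$ remains polylogarithmic. Put

$$
w=\max_{M}\tau_k(M),
$$

where $M$ ranges over the cut matrices. Informally, $P_G$ can be blurred in the edge coordinate over a distance almost $w$, provided that the blurring preserves residues modulo those small $q$ for which all cuts have low rank. This is what a quantum computer can achieve. With $\tilde O(n)$ queries it can count edges to within $w/\mathrm{polylog}(n)$, and it can find those residues exactly.

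### Algorithm for kernel computation

The algorithm compresses each graph into a short classical string. Fix a large constant $C$, and set $L=\lceil C\log(n/\epsilon)\rceil$, $k=L^{32}$ and $B=\lceil C\epsilon^{-4}\log^2n\rceil$.

**Step 1: merge the vertices.** Choose a uniformly random map $h$ from the vertices to $\{1,\dots,B\}$ and a uniformly random $\sigma\in\{0,1\}^n$. For $y\in\{0,1\}^B$ put $x(y)_i=\sigma_i\oplus y_{h(i)}$. These are the random subcubes of Amireddy et al. [8].

The value $c=(h(i),\sigma_i)$ sorts the vertices into $2B$ classes, and each $x(y)$ is a union of classes. Let $n_c$ be the size of class $c$. Let $m_{cc'}$ count the edges $ij$ with $i<j$, $i$ in class $c$ and $j$ in class $c'$. Then

$$
E_{ve}(G,x(y))=\Big(\sum_c n_c,\ \sum_{c,c'}m_{cc'}\Big),\tag{1}
$$

where the sums run over the classes selected by $y$.

**Step 2: approximate the matrix.** Label the vertices $0,\dots,n-1$ with $\ell=\lceil\log_2n\rceil$ binary digits. For each proper prefix, form the rectangle $I\times J$ in which $I$ consists of the labels continuing that prefix with 0, and $J$ of those continuing it with 1. As in hierarchical matrices [9], these rectangles partition the pairs $i<j$. Fewer than $n$ of them are nonempty, and $\sum(|I|+|J|)\le n\ell$.

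Compute a real low-rank approximation of each $A_{I,J}$ (Lemma 3), and assemble these into an array $\tilde A$ on the pairs $i<j$. Let $Y=A-\tilde A$ on these pairs. Find $\omega$ with $\|Y\|_F^2\le\omega^2\le2\|Y\|_F^2$, and set

$$
W=\max\Big\{1,\frac{\omega}{60k\sqrt\ell}\Big\}.
$$

**Step 3: find the residues.** For every prime power $s\le2L$, try to factor each $A_{I,J}$ modulo $s$ (Lemma 4). Call $s$ *good* if every attempt succeeds. Let $Q$ be the least common multiple of the good prime powers, or 1 if there are none. The factorizations determine each $m_{cc'}$ modulo $Q$.

**Step 4: count approximately.** Estimate each $m_{cc'}$ to within $\epsilon^2W/(8B^2)$, by summing $\tilde A$ exactly and applying quantum mean estimation to $Y$. Let $\tilde m_{cc'}$ be the integer nearest to this estimate that is congruent to $m_{cc'}$ modulo $Q$.

The output consists of the numbers $n_c$, $\tilde m_{cc'}$, $Q$ and $T=1+\lfloor\epsilon W/Q\rfloor$. It describes a distribution $\tilde P$ as follows. Draw $y$ uniformly, evaluate Eq. (1) with $\tilde m$ in place of $m$, and add a uniform element of $\{0,Q,\dots,(T-1)Q\}$ to the second coordinate.

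**Theorem 3.** *The algorithm runs in quantum time $\tilde O(n)$ and outputs $\tilde O(1)$ bits. From these, $\tilde P$ can be sampled in classical time $\tilde O(1)$. With probability at least $0.9$,*

$$
\|\tilde P-P_G\|\le15\epsilon\|P_G\|.
$$

*A classical algorithm produces an output with the same guarantees in time $O(m)+\tilde O(n)$.*

Theorem 1 follows by counting collisions between samples.

### Toy example

The modulus in Theorem 2 cannot be dispensed with. Let $I$ and $J$ be two copies of $\mathbb F_2^r$, so that $n=2^{r+1}$, and join $i\in I$ to $j\in J$ when their inner product is 1. The cut matrix $M$ is half the difference between the all-ones matrix and a Hadamard matrix, so $\tau_k(M)=\Theta(n)$ for polylogarithmic $k$. Over the reals it is as far from low rank as a random matrix. However,

$$
\phi_G(0,1/2)=\Pr[Mx_J\equiv0 \pmod 2]=2^{-r}=2/n .
$$

Theorem 2 accounts for this coefficient with $q=2$, since $M$ has rank $r$ modulo 2.

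### Advantage over all classical methods

**Theorem 4.** *Estimating either kernel to within $1/50$ with probability $2/3$ requires $\Omega(n)$ quantum queries and $\Omega(n^2)$ classical queries. Moreover, there is a constant $\epsilon_0>0$ such that $\Omega(n^2)$ classical queries are required even to achieve mean absolute error $\epsilon_0$ on two independent uniformly random graphs.*

Hence both parts of Theorem 1 are optimal in the adjacency-matrix model, the quantum part up to logarithmic factors. The last statement shows that the speedup also occurs on typical inputs.

### Encoding with degree counts

The second encoding of Ref. [3], $E_{ved}$, appends the numbers of vertices of degree 1, 2 and 3 in the subgraph. The running time reported for it is $O(n^{4.75}\log^2n)$.

**Theorem 5.** *For $E_{ved}$, both kernels can be estimated to within $\epsilon$, with probability at least $2/3$, by a quantum stage with $\tilde O(n^{3/2})$ queries and time, followed by $\tilde O(n^{7/2})$ classical time without queries. For $\epsilon\le1/50$, $\Omega(n)$ quantum queries and $\Omega(n^2)$ classical queries are necessary.*

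## Discussion

We have determined the complexity of the all-subgraph kernels for the encoding $E_{ve}$. The quantum speedup comes from search and counting on the adjacency matrix. The sum over $2^n$ subgraphs is handled classically, by Step 1 and sampling.

Kishi et al. point out that a Gram matrix requires a computation for every pair of graphs. In our method the quantum computer processes each graph separately, and all pairs are then compared classically. A logarithmic number of independent outputs per graph, combined by medians, makes all entries accurate simultaneously.

The results have three limitations. First, the hidden powers of $\log n$ are very large, so the quantum speedup is asymptotic, and we report no numerical experiments. Second, it requires coherent access to the adjacency matrix. If the edges must first be loaded one by one, Theorem 1(b) leaves at most a polylogarithmic factor to gain. Third, for $E_{ved}$ we prove a separation in queries only, and the quantum query exponent remains between $1$ and $3/2$.

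## Supplementary Information

We first prove the theorems and then the four lemmas used in the algorithm.

### Proof of theorems

#### Proof of Theorem 2

The proof uses decoupling [10], a dissociated set as in Chang's lemma [11], and comparison with a lazier random vector [12]. We take $L_0$ large enough for all the inequalities below.

Let $u$ and $z$ have independent entries, each the difference of two fair bits. For a real matrix $H$ define

$$
F(\xi)=\prod_i\cos^2(\pi\xi_i),\qquad
\Psi(H)=\mathbb E\,\chi(u^\top Hz)=\mathbb E_zF(Hz)=\mathbb E_uF(H^\top u).
$$

We use three facts.

1. $0\le F(\xi)\le\exp(-8\|\xi\|_{\mathbb T}^2)$, because $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$.
2. Deleting rows or columns of $H$ cannot decrease $\Psi(H)$, because it removes factors lying in $[0,1]$.
3. For every $\xi$, we have $\mathbb E_zF(\xi+Hz)=\mathbb E_u\,\chi(u\cdot\xi)F(H^\top u)\le\Psi(H)$.

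Let $M=A_{I,J}$ be a cut matrix. Once the coordinates outside $I\cup J$ are fixed, the phase $\alpha|x|+\theta e(x)$ has the form

$$
g(x_I)+g'(x_J)+\theta\,x_I^\top Mx_J.\tag{2}
$$

Two applications of Cauchy–Schwarz eliminate $g$ and $g'$ and give $|\phi_G(\alpha,\theta)|^4\le\Psi(\theta M)$. Hence $\Psi(\theta M)>e^{-L}$, and this is all that we use from now on.

Call $\theta$ *major* if $\|q\theta\|_{\mathbb T}\le L^{-7}$ for some integer $1\le q\le2L$, and let $q$ be the least such integer. Otherwise call $\theta$ *minor* and put $q=1$.

**(i) Removing a few rows.** Call a set $U$ of rows *free* if $\|\theta M^\top u\|_{\mathbb T}^2\ge2L$ for every nonzero $u$ with entries in $\{0,\pm1\}$ and support in $U$. Let $M_U$ be the submatrix formed by these rows. For a free set, facts 1 and 2 give

$$
e^{-L}<\Psi(\theta M_U)\le2^{-|U|}+e^{-2L},
$$

so $|U|\le2L-1$. Fix a maximal free set $U$.

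For each row $i\notin U$, there is a vector $u$ violating freeness of $U\cup\{i\}$. It has $u_i\ne0$, and we may take $u_i=1$. Set $R_i=u^\top M$, and set $R_i=0$ for $i\in U$. This gives integer matrices $X,R$ with

$$
M=XM_U+R,\qquad|R_{ij}|\le2L,\qquad\|\theta R_i\|_{\mathbb T}^2<2L.\tag{3}
$$

The vector $\xi=\theta XM_Uz$ takes at most $(2n+1)^{|U|}\le e^{L(2L-1)}$ values. Bound $F(\theta Mz)$ by the sum of $F(\xi+\theta Rz)$ over all these values, and apply fact 3. We obtain

$$
\Psi(\theta R)>e^{-2L^2}.\tag{4}
$$

**(ii) The rank modulo $q$.** We divide the entries of $R$ into *visible* entries $r$, which satisfy $\|\theta r\|_{\mathbb T}\ge\beta$, and the others, which satisfy $\|\theta r\|_{\mathbb T}\le\beta'$.

- If $\theta$ is minor, the visible entries are the nonzero ones. We can take $\beta=L^{-7}$ and $\beta'=0$.
- If $\theta$ is major, the visible entries are those not divisible by $q$. Here $\theta=a/q+\delta$ with $|\delta|\le L^{-7}/q$, and $\gcd(a,q)=1$ by minimality of $q$. Since $|r|\le2L$, we can take $\beta=1/(4L)$ and $\beta'=2L^{-6}$.

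Put $b=4L^2/\beta^2$ and $s=2L/\beta^2$. In both cases $b\beta'\le\beta/2$. By Eq. (3), each row has fewer than $s$ visible entries.

Suppose that there are $(2s+1)b$ visible entries in distinct rows and distinct columns. Join two of them if the row of one meets the column of the other in a visible entry. This graph has average degree at most $2s$, so it has an independent set of size $b$. We obtain a $b\times b$ submatrix $R'$ whose visible entries are exactly its diagonal entries, after reordering.

Whenever $z_j\ne0$, the $j$th coordinate of $\theta R'z$ is at distance at least $\beta-b\beta'\ge\beta/2$ from the integers. Therefore

$$
\Psi(\theta R)\le\Psi(\theta R')\le\Big(\frac{1+e^{-2\beta^2}}2\Big)^b\le e^{-\beta^2b/2}=e^{-2L^2},
$$

which contradicts Eq. (4).

By König's theorem, the visible entries can therefore be covered by at most $(2s+1)b\le20L^{31}$ rows and columns. Note that $20L^{31}+2L\le k$. In the minor case, Eq. (3) shows that $M$ has real rank at most $k$. Then $\tau_k(M)=0$, the condition modulo $q=1$ is trivial, and the proof is complete. In the major case, it shows that $\operatorname{rank}_qM\le k$.

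**(iii) The distance to low real rank.** Let $\theta$ be major. Put $\theta'=q\theta-a$, so that $|\theta'|=\|q\theta\|_{\mathbb T}\le L^{-7}$, and let $H=\theta'R$. The entries of $H$ have absolute value at most $2L^{-6}\le1/2$. Every integer vector $r$ satisfies

$$
\|\theta'r\|_{\mathbb T}\le2L\,\|\theta r\|_{\mathbb T}.\tag{5}
$$

Together with Eq. (3), this shows that the rows of $H$ have squared Euclidean norm at most $8L^3$.

Let $z'$ have independent entries, equal to $\pm1$ with probability $p/2$ each and to 0 otherwise, where $p=L^{-6}$. Since $\mathbb E\chi(tz'_j)=1-2p\sin^2\pi t\ge\cos^2\pi t$, we have

$$
e^{-2L^2}<\Psi(\theta R)\le\mathbb E\,\chi(\theta u^\top Rz')=\mathbb EF(\theta Rz')\le\mathbb E\exp\big(-\|Hz'\|_{\mathbb T}^2/L^2\big),
$$

where the last step uses fact 1 and Eq. (5).

Each coordinate of $Hz'$ has variance at most $8L^{-3}$. By Bernstein's inequality, some coordinate exceeds $1/2$ in absolute value with probability at most $2ne^{-L^3/72}\le\frac12e^{-2L^2}$. Outside this event, $\|Hz'\|_{\mathbb T}=\|Hz'\|$. Hence

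$$
\mathbb E\exp\big(-\|Hz'\|^2/L^2\big)\ge\tfrac12e^{-2L^2}.\tag{6}
$$

Obtain $\Gamma$ from $H^\top H$ by replacing each eigenvalue $\lambda$ with $\min\{\lambda,1\}$, and put $D=\operatorname{tr}\Gamma$. Then $\|Hz'\|^2\ge z'^\top\Gamma z'$, and the right-hand side has mean $pD$.

The Hanson–Wright inequality [13] states that, for independent centered entries bounded by 1, a quadratic form $z'^\top\Gamma z'$ deviates from its mean by more than $t$ with probability at most

$$
2\exp\big(-c\min\{t^2/\|\Gamma\|_F^2,\ t/\|\Gamma\|_{\rm op}\}\big),
$$

where $c>0$ is absolute. Here $\|\Gamma\|_F^2\le D$ and $\|\Gamma\|_{\rm op}\le1$. If $D>0$, taking $t=pD/2$ in Eq. (6) yields

$$
\tfrac12e^{-2L^2}\le e^{-pD/(2L^2)}+2e^{-c'p^2D}
$$

with an absolute $c'>0$. Thus $D=O(L^{14})$, and so $D\le L^{15}$.

At most $D$ singular values of $H$ exceed 1, and the squares of the others sum to at most $D$. Consequently $\tau_{L^{15}}(H)^2\le L^{15}$. Since $M-R$ has rank less than $2L$,

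$$
\|q\theta\|_{\mathbb T}\,\tau_k(M)\le\tau_{L^{15}}(H)\le k.\qquad\square
$$

#### Proof of Theorem 3

**Subroutines.** Consider an array $(y_1,\dots,y_N)$ whose entries can be computed in time $\tilde O(1)$. We use two known tools.

- **(Q1)** If the entries are nonnegative, then in time $\tilde O(\sqrt N)$ one can find a largest entry, estimate the sum within a factor of 2, and, if the sum is positive, sample an index with probability proportional to its entry. One finds the maximum [14], rescales by it so that the mean is at least $1/N$, and applies amplitude estimation or amplification [15].
- **(Q2)** The sum can be estimated to within $\eta\|y\|$ in time $\tilde O(\sqrt N/\eta)$. This follows from Theorem 1.1 of Kothari and O'Donnell [16], which estimates a mean to within the standard deviation divided by $t$ using $O(t)$ calls.

All subroutines are amplified so that their total failure probability, including rounding errors in sampling, is below $0.01$. We analyze the run in which they are exact.

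**Running time.** By Lemmas 3 and 4, the factorizations cost $\tilde O(\sum(|I|+|J|))=\tilde O(n)$. An entry of $Y$ can then be computed in time $\tilde O(1)$, so (Q1) gives $\omega$ in time $\tilde O(n)$.

The sum of a factored matrix $XV$ over a pair of classes is the product of a sum of rows of $X$ and a sum of columns of $V$. Hence all class sums of $\tilde A$, and all $m_{cc'}$ modulo each good prime power, take time $\tilde O(n)$. The Chinese remainder theorem gives the residues modulo $Q$, which has $O(L\log L)$ bits.

Finally, $\|Y\|_F\le60k\sqrt\ell\,W$. Step 4 therefore consists of $4B^2$ applications of (Q2) with $1/\eta=\tilde O(\sqrt\ell)$, and costs $\tilde O(n\sqrt\ell)=\tilde O(n)$.

**The scale $W$.** The rectangles with prefixes of a given length are disjoint pieces of one cut matrix, namely the cut defined by the next binary digit. Restricting a best rank-$k$ approximation of that matrix to the pieces shows that their values of $\tau_k^2$ sum to at most $w^2$. Lemma 3 then gives $\mathbb E\|Y\|_F^2\le16\ell w^2+1$. By Markov's inequality, with probability at least $0.99$ we have $\omega^2\le3200\ell w^2+200$, and therefore

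$$
W\le\max\{1,w/k\}.\tag{7}
$$

**Blurring preserves the histogram.** Write $P=P_G$. Let $\kappa$ be uniform on $\{0,Q,\dots,(T-1)Q\}$, and let $*$ denote convolution in the edge coordinate. We claim that

$$
\|P*\kappa-P\|\le6\epsilon\|P\|.\tag{8}
$$

If $W=1$, then $T=1$ and there is nothing to prove. Otherwise $W\le w/k$ by Eq. (7).

Suppose that $|\phi_G(\alpha,\theta)|>e^{-L/4}$, and take $q$ from Theorem 2. Every rectangle has rank at most $k$ modulo every prime power dividing $q$. By Lemma 4 these prime powers are good, so $q$ divides $Q$. Theorem 2 also gives $\|q\theta\|_{\mathbb T}\le k/w\le1/W$. Hence $\|Q\theta\|_{\mathbb T}\le Q/W$, and

$$
|1-\hat\kappa(\theta)|\le\pi(T-1)\|Q\theta\|_{\mathbb T}\le\pi\epsilon .
$$

At all other frequencies, $|\phi_G|\,|1-\hat\kappa|\le2e^{-L/4}$. Parseval's identity gives

$$
\|P*\kappa-P\|\le\pi\epsilon\|P\|+2e^{-L/4}.
$$

By Lemma 1, $e^{-L/4}\le\epsilon\|P\|$ when $C$ is large. This proves Eq. (8).

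**Blurring absorbs the counting errors.** Let $P^\circ$ be the distribution of Eq. (1) for uniform $y$. By Lemma 2 and Markov's inequality, with probability at least $0.99$,

$$
\|P^\circ-P\|\le\epsilon\|P\|.\tag{9}
$$

Rounding in Step 4 at most doubles the error, because $m_{cc'}$ is itself a candidate. There are $4B^2$ pairs of classes. Thus, for every $y$, the error in the edge count has the form $Qd$ with $d$ an integer and

$$
|d|\le d_*:=\lfloor\epsilon^2W/Q\rfloor\le\epsilon T .
$$

Define $\kappa'(j)=\max_{|d|\le d_*}|\kappa(j-Qd)-\kappa(j)|$. This function is at most $1/T$ and has at most $4d_*$ nonzero values, so $\|\kappa'\|_1\le4\epsilon$. Averaging over $y$ gives the pointwise bound $|\tilde P-P^\circ*\kappa|\le P^\circ*\kappa'$. By Young's inequality and Eqs. (8) and (9),

$$
\begin{aligned}
\|\tilde P-P\|&\le\|P^\circ*\kappa'\|+\|(P^\circ-P)*\kappa\|+\|P*\kappa-P\|\\
&\le\big(4\epsilon(1+\epsilon)+\epsilon+6\epsilon\big)\|P\|\le15\epsilon\|P\|.
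\end{aligned}
$$

**The classical algorithm.** Perform Step 1, compute all $m_{cc'}$ exactly in one pass over the edges, and set $Q=T=1$. Then $\tilde P=P^\circ$, and Eq. (9) applies. $\square$

#### Proof of Theorem 1

We use the standard collision estimator [17]. Draw $N$ independent samples from each of two distributions $P$ and $P'$. Let $Z$ be the fraction of the $N^2$ pairs that coincide, so that $\mathbb EZ=\langle P,P'\rangle$. With $\mu=\min\{\|P\|,\|P'\|\}$,

$$
\operatorname{Var}Z\le\frac{\langle P,P'\rangle}{N^2}+\frac1N\sum PP'(P+P')
\le\|P\|^2\|P'\|^2\Big(\frac1{N^2\mu^2}+\frac2{N\mu}\Big).
$$

Here we used $\|P\|_\infty\le\|P\|$ and Cauchy–Schwarz. Thus $N=O(\epsilon^{-2}/\mu)$ gives error at most $\epsilon\|P\|\|P'\|$ with probability $0.99$. The value of $Z$ is found by sorting. Taking $P'=P$ estimates $\|P\|^2$ in the same way.

Apply this to the two distributions given by Theorem 3, with $\epsilon$ sufficiently small. Lemma 1 gives $\mu=\Omega(1/n)$, so the time is $\tilde O(n)$. With probability at least $0.77$, we obtain $\langle P_G,P_{G'}\rangle$ to within $O(\epsilon)\|P_G\|\|P_{G'}\|$, and both squared norms to relative error $O(\epsilon)$. This determines both kernels to within $O(\epsilon)$. Rescaling $\epsilon$ completes the proof. $\square$

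#### Proof of Theorem 4

**Worst case.** Let $G$ be empty, and let $G'$ have at most one edge. If $G'$ is empty, both kernels equal 1. Otherwise, let $b_n$ be the distribution $\mathrm{Bin}(n,1/2)$. Then

$$
P_{G'}(v,1)=\tfrac14b_{n-2}(v-2),\qquad P_{G'}(v,0)=b_n(v)-\tfrac14b_{n-2}(v-2).
$$

Since $\|b_{n-2}(\cdot-2)-b_n\|=o(\|b_n\|)$, we get $K_{\rm BH}\to3/\sqrt{10}$ and $K_{\rm SH}\to12/13$. Both limits are below $1-2/50$. An estimator therefore decides whether one of $\binom n2$ bits is set, which takes $\Omega(n^2)$ classical queries and $\Omega(n)$ quantum queries [18].

**Random graphs.** For $p\in[1/2,2/3]$, let $\bar P_p$ be the mean of $P_G$ over $G\sim G(n,p)$. Under $\bar P_p$, we have $v\sim\mathrm{Bin}(n,1/2)$ and then $e\sim\mathrm{Bin}(\binom v2,p)$. Hence $\|\bar P_p\|_\infty=O(n^{-3/2})$.

For $t\ge1$, the set

$$
S_{p,t}=\Big\{(v,e):|v-n/2|\le t\sqrt n,\ \big|e-p\tbinom v2\big|\le tn\Big\}
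$$

has $O(t^2n^{3/2})$ points. By Chebyshev's inequality, its complement has $\bar P_p$-mass at most $1/(2t^2)$. So with probability at least $1-t^{-2}$,

$$
P_G(S_{p,t})\ge1/2\qquad\text{and hence}\qquad\|P_G\|^2=\Omega(t^{-2}n^{-3/2}).\tag{10}
$$

For $p=1/2$ we also have $\mathbb E\|P_G\|^2=O(n^{-3/2})$. Indeed, two independent subsets have equal size with probability $O(n^{-1/2})$. Except with exponentially small probability, the first contains $n/8$ vertices outside the second. In that case their edge counts agree with probability $O(1/n)$ over $G$.

Consequently, for a constant $C_1$, at least half of all graphs satisfy both $P_G(S_{1/2,2})\ge1/2$ and $\|P_G\|^2\le C_1n^{-3/2}$. Call this family $\mathcal G$. For independent uniform $G$ and $G'$,

$$
\mathbb EK_{\rm SH}\ge\frac{\|\mathbb E[P_G1_{\mathcal G}]\|^2}{C_1n^{-3/2}}\ge\frac{n^{3/2}}{16C_1|S_{1/2,2}|}\ge c_0
$$

for a constant $c_0>0$.

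Now draw $G'$ with $p=1/2+\lambda/n$ instead, where $\lambda$ is a constant. By Chebyshev's inequality, comparing $e$ with $(\frac12+\frac\lambda{2n})\binom v2$ distinguishes $\bar P_{1/2}$ from $\bar P_p$ with error $O(\lambda^{-2})$, for large $n$. Thus $\sum\min\{\bar P_{1/2},\bar P_p\}=O(\lambda^{-2})$, which gives $\langle\bar P_{1/2},\bar P_p\rangle=O(n^{-3/2}\lambda^{-2})$. Together with Eq. (10), this yields

$$
\mathbb EK_{\rm BH}\le2t^{-2}+O(t^2\lambda^{-2}).
$$

Fix $t$, and then $\lambda$, so that this is at most $c_0/2$. For either kernel, the means in the two experiments then differ by at least $c_0/2$.

The likelihood ratio of the second experiment to the first has second moment $(1+4\lambda^2/n^2)^{\binom n2}\le e^{2\lambda^2}$. Consider an estimator with mean error $\epsilon_0$ in the first experiment, and clip its output to $[0,1]$. By Cauchy–Schwarz, its mean error in the second is at most $e^{\lambda^2}\sqrt{\epsilon_0}$. For small $\epsilon_0$, its mean outputs therefore differ by at least $c_0/4$.

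On the other hand, the transcripts of $N$ adaptive classical queries have relative entropy at most $4N\lambda^2/n^2$. Pinsker's inequality forces $N=\Omega(n^2)$. $\square$

#### Proof of Theorem 5

On a graph with at most one edge, $E_{ved}=(|x|,e(x),2e(x),0,0)$. The worst-case argument for Theorem 4 therefore gives the lower bounds unchanged.

For the upper bound, call a vertex *light* if its degree is at most $d_0=\lceil C\log(n/\epsilon)\rceil$. Searching each row for up to $d_0+1$ neighbors finds all light vertices and their neighborhoods in time $\tilde O(n^{3/2})$.

Let $E^*$ be the version of $E_{ved}$ in which only light vertices contribute to the three degree counts. The two encodings differ with probability at most $n(d_0+1)^32^{-d_0}$. By Lemma 1, this changes the histogram by at most $\epsilon$ times its norm. We may therefore work with $E^*$.

Say that two vertices *conflict* if they lie in the closed neighborhood of a common light vertex. There are at most $n(d_0+1)^2$ ordered conflicting pairs. Put $\ell=\lceil\sqrt n\rceil$, and split the vertices into at most $\ell$ intervals $I_t$ of size at most $\ell$. Let $J_t$ consist of the vertices after $I_t$ that conflict with no vertex of $I_t$. The rectangles $I_t\times J_t$ are disjoint. They cover all but $n\ell+n(d_0+1)^2\ell=\tilde O(n^{3/2})$ of the pairs $i<j$, and we read the uncovered entries directly.

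Each degree count in $E^*$ is a sum of terms, each depending on the closed neighborhood of one light vertex. No such term involves both $x_{I_t}$ and $x_{J_t}$. Thus every Fourier phase of $E^*$ has the form of Eq. (2) for each cut $(I_t,J_t)$, where $\theta$ is the frequency of the edge coordinate. The conclusion of Theorem 2 therefore holds for these cuts, with a common $q$.

Run Steps 1–4 with these rectangles and this value of $\ell$, entering the directly read entries exactly. Put $w=\max_t\tau_k(A_{I_t,J_t})$. The bound $\mathbb E\|Y\|_F^2\le16\ell w^2+1$ still holds, so the error analysis of Theorem 3 applies verbatim to the distribution of $E^*$. The factorizations cost $\tilde O(n\ell)$ and Step 4 costs $\tilde O(n\sqrt\ell)$.

We also retain $h$, $\sigma$ and the light neighborhoods. The degree counts at $x(y)$ can then be computed exactly in time $\tilde O(n)$ per sample. By Lemma 1, the collision estimator needs $\tilde O(n^{5/2})$ samples. $\square$

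### Properties of the histogram

**Lemma 1.** *We have $\|P_G\|=\Omega(1/n)$ for $E_{ve}$, and $\|P_G\|=\Omega(n^{-5/2})$ for $E_{ved}$ and $E^*$.*

*Proof.* We have $\operatorname{Var}|x|=n/4$. Also $\operatorname{Var}e(x)\le n^3$, since disjoint edges contribute no covariance. By Chebyshev's inequality, a set of $O(n^2)$ pairs $(v,e)$ carries half of the mass. The degree counts multiply the number of points by at most $(n+1)^3$. Cauchy–Schwarz gives both claims. $\square$

The next lemma is a relative-error version of the sampling lemma of Amireddy et al. [8, Lemma 2.4], and we follow their second-moment method.

**Lemma 2.** *Let $f$ take at most $a\ge2$ values on $\{0,1\}^n$. Let $P$ and $P^\circ$ be the distributions of $f(x)$ and $f(x(y))$ for uniform $x$ and $y$. If $B\ge4\ln^2a$, then*

$$
\mathbb E_{h,\sigma}\|P^\circ-P\|^2\le\frac{8\ln a}{\sqrt B}\,\|P\|^2 .
$$

*Proof.* Each $x(y)$ is uniform, so $\mathbb EP^\circ=P$ and the left-hand side equals $\mathbb E\|P^\circ\|^2-\|P\|^2$. For fixed $y,y'$, the strings $x(y),x(y')$ form a $\rho$-correlated pair with $\rho=1-2|y\oplus y'|/B$. Put $r=|\rho|$.

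By the small-set expansion theorem [19], such a pair lies in a given set of density $\mu$ with probability at most $\mu^{2/(1+r)}\le\mu^{2-2r}$. Negative correlations are covered because the Fourier expansion of this probability in powers of $\rho$ has nonnegative coefficients. Sum over the level sets of $f$, and use Hölder's inequality and $\|P\|^2\ge1/a$:

$$
\Pr[f(x(y))=f(x(y'))]\le a^r\|P\|^{2-2r}\le a^{2r}\|P\|^2 .
$$

For uniform $y,y'$, the number $\rho$ is the mean of $B$ independent signs. With $\lambda=2\ln a$, Cauchy–Schwarz gives

$$
\mathbb Ee^{\lambda r}-1\le\lambda\,\mathbb E[re^{\lambda r}]\le\lambda B^{-1/2}\big(2e^{2\lambda^2/B}\big)^{1/2}\le4\lambda B^{-1/2}.\qquad\square
$$

### Time complexity for factoring a rectangle

In both lemmas, $M$ is a 0/1 matrix with at most $N\le n$ rows and columns, and $k=\tilde O(1)$. The first implements the adaptive sampling method of Deshpande, Rademacher, Vempala and Wang [20] with (Q1).

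**Lemma 3.** *In quantum time $\tilde O(N)$, one can find matrices $X,V$ of inner dimension $O(k\log n)$ such that*

$$
\mathbb E\|M-XV\|_F^2\le16\,\tau_k(M)^2+1/n .
$$

*Proof.* We maintain a matrix $V$ formed by $r$ independent rows of $M$, initially with $r=0$. Let $\Pi$ be the projection onto their span, and put $R=M-M\Pi$.

We use the following result of Drineas, Mahoney and Muthukrishnan [21, Theorem 5]. Sample $O(r^2)$ columns according to the leverage scores of $V$, and solve the reweighted least-squares problem on those columns. With probability at least $2/3$, the solution satisfies $\|M-XV\|_F\le2\|R\|_F$.

This reads $\tilde O(N)$ entries and takes time $\tilde O(N)$, using rational numbers with $\tilde O(1)$ bits. Repeat it logarithmically many times, and select the best result using (Q1). We obtain $\hat R=M-XV$ with $\|\hat R\|_F^2\le8\|R\|_F^2$. If $\hat R=0$, we stop.

Otherwise, use (Q1) to sample $16k$ entries with probabilities proportional to $\hat R_{ij}^2$. Read their rows, and extend $V$ to span them. Since $\|\hat R_i\|\ge\|R_i\|$, each sample selects row $i$ with probability

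$$
p_i\ge\frac{\|R_i\|^2}{8\|R\|_F^2}.
$$

Let $u_1,\dots,u_k$ be the top left singular vectors of $M$, or all of them if there are fewer. Let $\hat r_j$ be the average of $u_j(i)R_i/p_i$ over the samples. It is an unbiased estimator of $u_j^\top R$, with mean squared error at most $\|R\|_F^2/(2k)$. The matrix $\sum_ju_j(u_j^\top M\Pi+\hat r_j)$ has its rows in the new span. Its squared distance from $M$ is $\tau_k(M)^2+\sum_j\|u_j^\top R-\hat r_j\|^2$. Hence the new residual satisfies

$$
\mathbb E\|R_{\rm new}\|_F^2\le\tau_k(M)^2+\tfrac12\|R\|_F^2 .
$$

After $t$ rounds, $\mathbb E\|R\|_F^2\le2\tau_k(M)^2+2^{-t}n^2$. Take $t=O(\log n)$ large enough and compute $X$ once more, which loses a factor of 8. Finally, round $X$ to a fixed binary precision of $\tilde O(1)$ digits, adding at most $1/(2n)$ to the squared error. The rounding gives all rectangles a common denominator. $\square$

**Lemma 4.** *Let $s\le2L$ be a power of a prime $p$. In quantum time $\tilde O(N)$, one can either find a factorization $M\equiv XV\pmod s$ of inner dimension at most $k\log_2s$, or report failure. Failure does not occur if $\operatorname{rank}_sM\le k$.*

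*Proof.* Maintain $S=M-XV$ modulo $s$, starting with empty factors. If $S\ne0$, use (Q1) to find a nonzero entry $S_{ab}$ of least $p$-adic valuation. Read row $a$ and column $b$ of $S$. For each $i$, choose $c_i$ with $S_{ib}\equiv c_iS_{ab}\pmod s$. Append the column $(c_i)$ to $X$ and the row $S_a$ to $V$. This takes time $\tilde O(N)$.

The new rows $S_i-c_iS_a$ lie in the additive group generated by the old rows. They all vanish in column $b$, whereas $S_a$ does not. So the group generated by the rows shrinks by a factor of at least 2. If $\operatorname{rank}_sM\le k$, this group initially has at most $s^k$ elements, and $S$ vanishes within $k\log_2s$ steps. We report failure if it has not vanished by then. $\square$

## References

1. N. Shervashidze, S. V. N. Vishwanathan, T. Petri, K. Mehlhorn and K. Borgwardt. Efficient graphlet kernels for large graph comparison. *AISTATS* (2009).
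2. M. Schuld, K. Brádler, R. Israel, D. Su and B. Gupt. A quantum hardware-induced graph kernel based on Gaussian Boson Sampling. arXiv:1905.12646.
3. K. Kishi, T. Satoh, R. Raymond, N. Yamamoto and Y. Sakakibara. Graph kernels encoding features of all subgraphs by quantum superposition. arXiv:2103.16093.
4. R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM* **48** (2001).
5. M. Kwan, A. Sah, L. Sauermann and M. Sawhney. Anticoncentration in Ramsey graphs and a proof of the Erdős–McKay conjecture. arXiv:2208.02874.
6. P. Balister, E. Powierski, A. Scott and J. Tan. A local limit theorem for the edge counts of random induced subgraphs of a random graph. arXiv:2503.23164.
7. M. Kwan and L. Sauermann. An algebraic inverse theorem for the quadratic Littlewood–Offord problem, and an application to Ramsey graphs. arXiv:1909.02089.
8. P. Amireddy, A. R. Behera, M. Paraashar, S. Srinivasan and M. Sudan. Local correction of linear functions over the Boolean cube. arXiv:2403.20305.
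9. W. Hackbusch. A sparse matrix arithmetic based on H-matrices. Part I. *Computing* **62** (1999).
10. K. Costello, T. Tao and V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.* **135** (2006).
11. M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.* **113** (2002).
12. J. Kahn, J. Komlós and E. Szemerédi. On the probability that a random ±1-matrix is singular. *J. Amer. Math. Soc.* **8** (1995).
13. M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* **18** (2013).
14. C. Dürr and P. Høyer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.
15. G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. arXiv:quant-ph/0005055.
16. R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. arXiv:2208.07544.
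17. T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White. Testing that distributions are close. *FOCS* (2000).
18. C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* **26** (1997).
19. R. O'Donnell. *Analysis of Boolean Functions*, Chapter 9. Cambridge University Press (2014).
20. A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing* **2**, 225–247 (2006).
21. P. Drineas, M. W. Mahoney and S. Muthukrishnan. Relative-error CUR matrix decompositions. arXiv:0708.3696.
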